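# Continuous Linear Cross-Attention of Total Width up to √n/4 Needs Superpolynomially Many Features to Detect One Outlier

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Song, Yuan and Zhou proposed a test for attention mechanisms: decide whether $n$ logits all lie in $[\log n,1.4\log n]$, or whether one of them equals $4\log n$. One softmax head passes this test. They showed that one particular linear attention network fails it.

We determine how many features a multi-layer linear cross-attention network needs to pass the test on every input. We allow arbitrary continuous signed feature maps, exact real arithmetic and an arbitrary readout. We assume that keys are embedded one at a time, and that the head outputs of all layers have total dimension $T\le\sqrt n/4$. For real tokens of dimension $d=\omega(\log n)$, the optimal feature dimension is
$$(d/\log n)^{(1+o(1))\log(n/T)/\operatorname{arccosh}14}.$$
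This is superpolynomial in $n$ and $d$, although $nd$ numbers store the whole context. One layer with Chebyshev features attains it, so neither depth nor learned features improve the exponent. For $\omega(\log n)\le d\le n$, we also prove a superpolynomial bound for arbitrary context encoders that are read through a single linear threshold.

## 1 Introduction

Transformers [VSP+17] compare a query $q\in\mathbb R^d$ with keys $k_1,\dots,k_n\in\mathbb R^d$ through the weights $\exp\langle q,k_j\rangle$. Linear attention [KVPF20, CLD+21] replaces these weights by inner products of $r$-dimensional features. Up to normalization, a head with values $\nu_j$ computes
$$\sum_{j=1}^n\langle\varphi(q),\psi(k_j)\rangle\,\nu_j .\tag{1}$$
The context can then be summed once and reused by every query. This saves time, but it often costs accuracy.

Deng, Song, Yuan and Zhou [DSYZ23] hypothesized that some classification tasks are within reach of softmax attention only. Their candidate asks whether one logit exceeds all the others by a constant factor. Their negative result concerns a one-layer network with identity features and prescribed attention weights and threshold. It leaves open the following question.

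> *How many features does linear attention need to detect the outlier, when its feature maps, weights and depth are all chosen optimally?*

The usual explanation for the weakness of linear attention is that its state is too small to remember the context. That explanation stops applying once the state holds $nd$ numbers. We show that the true cost is far larger.

### 1.1 Our Result

In a *linear cross-attention network*, the query passes through layers of heads of the form (1). Arbitrary continuous maps act between the layers, and the final decision rule is arbitrary. The features and values of a key are arbitrary continuous functions of that key, and may vary with its position.

The *total width* $T$ is the sum of the output dimensions of all heads in all layers. Depth is restricted only through $T$.

**Theorem 1.1** (Cross-attention, informal version of Theorem 6.1 and Corollary 6.2). *Let $d/\log n\to\infty$ and $1\le T\le\sqrt n/4$. Consider the outlier datasets $\mathcal D_0,\mathcal D_1$ of [DSYZ23], with the query as part of the input and with real tokens of norm at most $\sqrt d$.*

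- *One softmax head with a scalar output classifies every input correctly.*
- *The least feature dimension $r^*$ with which a linear cross-attention network of total width $T$ classifies every input correctly satisfies*
$$\log r^*=(1+o(1))\,\frac{\log(n/T)\,\log(d/\log n)}{\operatorname{arccosh}14}.$$

For example, if $d=n^{\Omega(1)}$ and $T=n^{o(1)}$, then $r^*=d^{(0.300\ldots+o(1))\log n}$. With fewer features, two inputs with the same query and opposite labels produce *exactly the same output in every head of every layer*.

The same exponent holds if $T\le n^{0.49}$ and keys are mixed within windows of length $n^{o(1)}$. For a smaller logit gap, the lower bound becomes $2^{\Omega(d)}$. Continuity cannot be dropped: with discontinuous maps between layers, $r\le 2nd$ and $T=O(\log nd)$ suffice (Appendix B).

Our second result places no structural restriction on the encoder, so it covers gated recurrences and deep self-attention over the context. In exchange, it restricts the readout.

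**Theorem 1.2** (Arbitrary encoders, informal version of Theorem A.1). *Let $d\le n$ and $\kappa_0=d/\log n\to\infty$. Suppose the keys are encoded measurably into $R$ real numbers, and the label is always the sign of a query-dependent linear function of these numbers. Then $R\ge n^{\Omega(\log\kappa_0/\log\log\kappa_0)}$.*

The lower bound in Theorem 1.1 has two steps.

1. A fixed-point argument removes the depth. From any correct network it extracts, for each query, a quadratic function of the key features that is at most $1$ on background keys and at least $(n/6T)^2$ on outliers.
2. Harmonic analysis shows that no space of functions achieves this amplification with much smaller dimension than the polynomials.

## 2 Related Work

**Memory bounds.** Communication arguments bound the state of finite-precision linear attention and recurrent models [SHT24, AEZ+24, BHBK24, YHL+26]. Chen et al. [CFI+26] study the space needed for streaming attention. He and Yu [HY26] bound exact continuous states by topological methods. Bounds of this kind cannot exceed the size of the context.

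**Feature bounds.** The closest work is by Opazo [Opa26], who proves exponential feature bounds for a minimum inner product task. Those bounds concern one layer of nonnegative kernels. They allow either a fixed number of heads with an affine readout, or one head with a polynomial readout of fixed degree. The multi-layer bound there is a communication bound. We allow signed kernels, polynomially many heads and layers, and any readout, and we find the sharp exponent. On the other hand, [Opa26] needs only Boolean tokens and very short contexts, while we use real tokens and long contexts.

Song, Xu and Yin [SXY23] compare specific polynomial attention networks of low and high degree. Zweig and Bruna [ZB22] separate sum-pooling networks with analytic activations from pairwise architectures. The works [AS23, SZT26] study approximation of the softmax operator itself, which a classifier need not imitate.

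**Sources of our techniques.** Lemma 5.4 is an exact Shapley–Folkman statement [Sta69] for connected sets. It adapts the topological rounding that Kane [Kan15, Theorem 4] used for identical summands. The sampling step of Lemma 4.3 and the shrinking step of Lemma 5.5 are modeled on the leverage score arguments of [CLM+15].

Lifting a dual polynomial to a spectral bound is the idea of the pattern matrix method [She11]. Spherical harmonics were used for attention lower bounds in [AYB24]. Appendix A combines Forster's transform [For02], smooth dual witnesses [RS10] and the low-degree likelihood ratio [KWB19]. Appendix B adapts an algorithm of [KNU24].

**Roadmap.** Section 3 gives tools and definitions. Section 4 bounds the dimension needed to amplify outliers. Section 5 constructs the classifiers and shows that every correct network amplifies outliers. Section 6 combines these steps, and Section 7 concludes.

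## 3 Preliminary

**Notations.** Logarithms are natural unless marked, and $n\ge2$. We write $|x|$ for the Euclidean norm and $\mathbb B=\{x\in\mathbb R^d:|x|\le\sqrt d\}$. Sums of sets are Minkowski sums. The support function of a compact set $C$ is $h_C(\theta)=\max_{x\in C}\langle\theta,x\rangle$. The Chebyshev polynomial $Q_D$ satisfies $Q_D(\cos x)=\cos Dx$ and $Q_D(\cosh x)=\cosh Dx$.

### 3.1 Geometric and Probability Tools

We use the standard theorems of Brouwer, Tietze and Hoeffding, together with two facts.

**Fact 3.1** (John's theorem [Bal97, Lecture 3]). *Every convex body $C\subset\mathbb R^T$ contains a unique ellipsoid of maximal volume. If this ellipsoid is the unit ball, there are unit vectors $w_i$ and numbers $c_i>0$ with*
$$h_C(w_i)=1,\qquad \sum_ic_iw_i=0,\qquad\sum_ic_iw_iw_i^\top=I_T.$$

This *John ellipsoid* is continuous in the Hausdorff metric on convex bodies. Indeed, let $C^{(i)}\to C$. Any slightly shrunken copy of the John ellipsoid of $C$ eventually lies in $C^{(i)}$. So every limit point of the John ellipsoids of the $C^{(i)}$ has maximal volume in $C$, and uniqueness applies.

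Let $\mathbb S$ be the unit sphere of $\mathbb R^p$, $p\ge3$, with uniform probability measure $\mu$. Write $L^2(\mu)=\bigoplus_m H_m$ for the decomposition into spherical harmonics. Let $P_m$ be the associated Gegenbauer polynomial of degree $m$, with $P_m(1)=1$. Let $(A_\tau f)(u)$ be the average of $f$ over $\{v:\langle u,v\rangle=\tau\}$.

**Fact 3.2** ([AH12, Chapter 2], [Bal97, Lemma 2.2]).

- **Part 1.** *$A_\tau$ acts on $H_m$ as multiplication by $P_m(\tau)$. The projection onto $H_m$ has kernel $\dim H_m\cdot P_m(\langle u,v\rangle)$, and $\dim H_m\le\binom{p+m-1}{m}$.*
- **Part 2.** *$P_m(\tau)=\mathbb E(\tau+\mathbf i\sqrt{1-\tau^2}Z)^m$, where $Z$ is one coordinate of a uniform unit vector in $\mathbb R^{p-1}$.*
- **Part 3.** *For every $u\in\mathbb S$ and $\rho\ge0$, we have $\mu\{v:|\langle u,v\rangle|>\rho\}\le2e^{-p\rho^2/2}$.*

### 3.2 Definitions of Functions

**Definition 3.3** (Linear cross-attention network). On input $q\in\mathbb B$ and $K=(k_1,\dots,k_n)\in\mathbb B^n$, set $z_0=q$. For each layer $\ell$ and each head $h$ of that layer, compute
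$$o_{\ell,h}=\sum_{j=1}^n\big\langle\varphi_{\ell,h}(z_{\ell-1}),\psi_{\ell,h,j}(k_j)\big\rangle\,\nu_{\ell,h,j}(k_j)\in\mathbb R^{T_{\ell,h}},\qquad z_\ell=G_\ell\big(z_{\ell-1},(o_{\ell,h})_h\big).$$

- The feature maps $\varphi_{\ell,h}$ and $\psi_{\ell,h,j}$ take values in $\mathbb R^r$.
- The maps $\psi_{\ell,h,j}$ and $\nu_{\ell,h,j}$ are continuous on $\mathbb B$.
- The maps $\varphi_{\ell,h}$ and $G_\ell$ are continuous on the arguments that arise from the datasets below.
- The total width is $T=\sum_{\ell,h}T_{\ell,h}$.
- The predicted label is an arbitrary function of $q$ and all the $o_{\ell,h}$.

There is no bound on the dimension of $z_\ell$, or on the size or Lipschitz constant of any map. Normalized heads are included when their denominators are nonzero on the datasets: append $1$ to the value and divide inside $G_\ell$. Thus $L$ layers of $H$ normalized heads with value dimension $m$ have $T=LH(m+1)$.

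### 3.3 Definition of Datasets for Binary Classification

**Definition 3.4.** Let $\gamma\in(1,14]$ and $\alpha=\operatorname{arccosh}\gamma$. Define the rescaled logit
$$s(q,k)=\frac{\langle q,k\rangle-1.2\log n}{0.2\log n}.$$
For $q\in\mathbb B$, a key $k\in\mathbb B$ is *background* if $|s(q,k)|\le1$. It is an *outlier* if $s(q,k)=\gamma$.

- $\mathcal D_0$ consists of the pairs $(q,K)$ in which all keys are background.
- $\mathcal D_1$ consists of the pairs with one outlier and $n-1$ background keys.

A network is *correct* if it outputs $b$ on all of $\mathcal D_b$, for $b=0,1$.

Both datasets are compact. The choice $\gamma=14$ gives exactly the logits of [DSYZ23, Section 3.3]. We treat the query as an input, as their experiments do, because a feature map could hard-wire a fixed query.

## 4 Property of Dataset

**Definition 4.1** (Hard tokens). Let $p=d-1$, and let $D\ge1$ be an integer with $\kappa:=p/D\ge10^5$. Put
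$$\rho=2\sqrt{\frac{\log\kappa}{\kappa}},\qquad\eta=\frac{800\log\kappa}{\kappa},\qquad\delta=2\kappa^{-2D}.$$
For $u\in\mathbb S$, define $\iota(u)=\big(\sqrt{1.2\log n},\ \sqrt{0.2\rho^{-1}\log n}\;u\big)\in\mathbb R^d$.

Then $\gamma\rho<1$ and $\eta<0.1$. Moreover,
$$s(\iota(u),\iota(v))=\langle u,v\rangle/\rho,\qquad|\iota(u)|^2\le(1.2+0.1\sqrt\kappa)\log n.\tag2$$
By Part 3 of Fact 3.2, a uniform $v$ has $|\langle u,v\rangle|>\rho$ with probability at most $\delta$.

**Lemma 4.2.** *If $|\tau|\le\gamma\rho$, then $|P_m(\tau)|\le\eta^{\min\{m/2,D\}}$ for all $m$.*

*Proof.* Let $W=\tau^2+(1-\tau^2)Z^2\in[0,1]$. Part 2 of Fact 3.2 gives $|P_m(\tau)|\le\mathbb EW^{m/2}$. By the AM–GM inequality,
$$\mathbb EZ^{2D}=\prod_{i=0}^{D-1}\frac{2i+1}{p-1+2i}\le\Big(\frac D{p-1}\Big)^D.$$
Minkowski's inequality now gives $(\mathbb EW^D)^{1/D}\le196\rho^2+2/\kappa\le\eta$. For $m\ge2D$, use $W^{m/2}\le W^D$. For $m\le2D$, use Jensen's inequality. ∎

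The next lemma assumes nothing about the functions at points that are neither background nor outliers. They may be arbitrarily large there.

**Lemma 4.3** (Amplification needs large dimension). *Assume the following.*

- *$V$ is an $M$-dimensional space of continuous functions on $\mathbb S$, and $\Theta=Q_{2D}(\gamma)$.*
- *For every $u\in\mathbb S$, some $f\in V$ satisfies $|f(v)|\le1$ whenever $|\langle u,v\rangle|\le\rho$, and $f(v)\ge9\Theta$ whenever $\langle u,v\rangle=\gamma\rho$.*

*Then $M\ge\eta^{-2D}/64$.*

*Proof.* Suppose that $M<\eta^{-2D}/64$. Since $\eta\ge1/\kappa$, we have $8M\delta\le1/4$.

**Step 1: a finite choice of functions.** If $u'$ is close to $u$, then a rotation close to the identity carries $u$ to $u'$. By uniform continuity, if $f$ works for $u$, then $f/1.01$ works for all nearby $u'$ with $8\Theta$ in place of $9\Theta$. By compactness, there is a Borel choice $u\mapsto f_u$ with this property that takes finitely many values.

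**Step 2: truncation.** Draw $x_1,\dots,x_{8M}$ independently from $\mu$. Define
$$X_1=\{u:|\langle u,x_i\rangle|\le\rho\text{ for all }i\},\qquad X_2=\Big\{v:f(v)^2\le\sum_{i=1}^{8M}f(x_i)^2\text{ for all }f\in V\Big\}.$$
A union bound gives $\mathbb E\mu(X_1^c)\le8M\delta\le1/4$.

To treat $X_2$, take any points $x_0,\dots,x_{8M}$. Let $\Lambda$ be the orthogonal projection onto $\{(f(x_i))_i:f\in V\}$. Then $f(x_i)^2\le\Lambda_{ii}\sum_lf(x_l)^2$ for every $f\in V$. So $f(x_i)^2>\sum_{l\ne i}f(x_l)^2$ is possible only if $\Lambda_{ii}>1/2$. As $\operatorname{tr}\Lambda\le M$, at most $2M$ indices have this property. Exchangeability gives $\mathbb E\mu(X_2^c)\le2M/(8M+1)\le1/4$.

Fix a sample with $\mu(X_1^c)+\mu(X_2^c)\le1/2$, and set
$$F(u,v)=f_u(v)\mathbf 1_{X_1}(u)\mathbf 1_{X_2}(v).$$
We have $F^2\le8M$ everywhere, and $F^2\le1$ when $|\langle u,v\rangle|\le\rho$. Hence $\|F\|_2^2\le1+8M\delta\le5/4$.

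Take an orthonormal basis $(b_l)$ of $\{f\mathbf 1_{X_2}:f\in V\}\subset L^2(\mu)$. Outside one null set of $v$, we can write $F(u,v)=\sum_la_l(u)b_l(v)$. This sum has at most $M$ terms, and $\sum_l\|a_l\|_2^2\le5/4$.

**Step 3: a dual witness.** Let $\bar F(\tau)$ be the mean of $F$ over a uniform pair with $\langle u,v\rangle=\tau$. Both marginals of this pair are $\mu$, so $\bar F(\tau)=\sum_l\langle a_l,A_\tau b_l\rangle$.

For $|\tau|\le\rho$ we have $|\bar F(\tau)|\le1$. At $\tau=\gamma\rho$, the function $F$ is nonnegative, and it is at least $8\Theta$ with probability at least $1/2$. Thus $\bar F(\gamma\rho)\ge4\Theta$.

Let $\tau_i=\cos(i\pi/2D)$ for $0\le i\le2D$. Lagrange interpolation gives numbers $c_i$ such that $P(\gamma)=\sum_ic_iP(\tau_i)$ for every polynomial $P$ of degree at most $2D$. Since $\gamma>1$, the sign of $c_i$ is $(-1)^i=Q_{2D}(\tau_i)$. Therefore $\sum_i|c_i|=\Theta$.

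The operator $A=A_{\gamma\rho}-\sum_ic_iA_{\rho\tau_i}$ vanishes on $H_m$ for $m\le2D$. By Lemma 4.2, its norm is at most $(1+\Theta)\eta^D\le2\Theta\eta^D$. We obtain
$$3\Theta\le\bar F(\gamma\rho)-\sum_ic_i\bar F(\rho\tau_i)=\sum_l\langle a_l,Ab_l\rangle\le2\Theta\eta^D\sum_l\|a_l\|_2\le\sqrt{5M}\,\Theta\eta^D,$$
where the first step uses the bounds on $\bar F$, the third uses the norm of $A$, and the last is Cauchy–Schwarz. Thus $M\ge\frac95\eta^{-2D}$, a contradiction. ∎

## 5 Binary Classification

### 5.1 Softmax Attention

**Lemma 5.1.** *One softmax head separates $\mathcal D_0$ from $\mathcal D_1$ in each of the following cases.*

- **Part 1.** *$\gamma=14$, with logits $\langle q,k_j\rangle$ and scalar values $(-1)^j$.*
- **Part 2.** *Any $\gamma\in(1,14]$, with logits $\beta\langle q,k_j\rangle$ for large $\beta$ and values $k_j$.*

*Proof.* Let $o$ be the output of the head.

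**Proof of Part 1.** On $\mathcal D_0$, every weight is at least $n^{-1.4}$, so $|o|\le1-2n^{-1.4}$. On $\mathcal D_1$, the background keys have total weight at most $n^{-1.6}$, so $|o|\ge1-2n^{-1.6}$.

**Proof of Part 2.** On $\mathcal D_0$ we have $s(q,o)\le1$. On $\mathcal D_1$ we have $s(q,o)\to\gamma$ uniformly as $\beta\to\infty$. ∎

### 5.2 Linear Attention: Upper Bound

**Lemma 5.2.** *Let $1\le T\le n$ and $D'=\lceil\alpha^{-1}\log(8n/T)\rceil$. There is a correct network with one head, total width $T$, and $r=\binom{d+D'}{D'}$.*

*Proof.* Split the positions into $T$ groups of size at most $g=\lceil n/T\rceil$. Positions in group $t$ get the $t$-th standard basis vector as their value. Use the kernel $Q_{D'}(s(q,k))$, which has $\binom{d+D'}{D'}$ features when expanded in monomials of $k$.

On $\mathcal D_0$, every output coordinate is at most $g$. Since $Q_{D'}(\gamma)\ge e^{\alpha D'}/2\ge2g$, on $\mathcal D_1$ some coordinate is at least $2g-(g-1)>g$. ∎

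### 5.3 Sums of Connected Sets

**Lemma 5.3.** *Let $C=\sum_jC_j\subset\mathbb R^T$ be a convex body, where each $C_j$ is compact and convex. In the Euclidean norm defined by the John ellipsoid of $C$, we have $\sum_j\operatorname{diam}C_j\le2T$.*

*Proof.* After a linear change of coordinates and a translation of one summand, the John ellipsoid is the unit ball. Take $w_i,c_i$ from Fact 3.1, and note that $\sum_ic_i=T$. For distinct $a,b\in C_j$,
$$\sum_ic_ih_{C_j}(w_i)\ge\frac12\sum_ic_i\big(\langle w_i,a+b\rangle+|\langle w_i,a-b\rangle|\big)\ge\frac12\sum_ic_i\frac{\langle w_i,a-b\rangle^2}{|a-b|}=\frac{|a-b|}2,$$
where the second step uses $\sum_ic_iw_i=0$ and the last uses $\sum_ic_iw_iw_i^\top=I_T$. If $C_j$ is a point, the left side is $0$. Now sum over $j$ and use $\sum_jh_{C_j}(w_i)=h_C(w_i)=1$. ∎

**Lemma 5.4** (Exact rounding). *Assume the following.*

- *$C_0\subset\mathbb R^T$ and $B\subset\mathbb R^d$ are nonempty, compact and convex.*
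- *$g_1,\dots,g_m:B\to\mathbb R^T$ are continuous, and each image has diameter at most $\lambda$.*
- *The set $C_0+\sum_{i=1}^m\operatorname{conv}g_i(B)$ contains a ball with center $z$ and radius $\sigma>T\lambda$.*

*Then $z=e+\sum_{i=1}^mg_i(k_i)$ for some $e\in C_0$ and $k_1,\dots,k_m\in B$.*

*Proof.* Let $g_0$ be the identity on $C_0$, and let $h_i$ be the support function of the image of $g_i$. Fix $\xi>0$ with $3(m+1)\xi<\sigma-T\lambda$. For $0\le i\le m$, choose a finite list $(x_{i,a})_a$ in the domain of $g_i$ whose images are $\xi$-dense in the image of $g_i$. Each list has at least two entries, with repetition allowed.

For $\theta\in\mathbb R^T$, give entry $a$ of list $i$ the score
$$\langle\theta,g_i(x_{i,a})\rangle+b_{i,a},\qquad b_{i,a}\in[0,\xi].$$
Let $\Delta_i(\theta)$ be the gap between the two largest scores in list $i$.

Ties in $T+1$ different lists give $T+1$ linear equations in the $T$ unknowns $\theta$. Their right sides are differences of disjoint pairs of offsets $b_{i,a}$. Such a system is solvable only for a null set of offsets, and there are finitely many systems. So we can fix the offsets so that, for every $\theta$, at most $T$ gaps vanish. By compactness there is $\zeta\in(0,\xi]$ such that, whenever $|\theta|\le1$, at most $T$ gaps are smaller than $\zeta$.

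Let $k_i(\theta)$ be the convex combination of list $i$ with weights proportional to
$$\max\{0,\ \text{score}-\text{largest score}+\zeta\}.$$
It is continuous in $\theta$ and lies in the domain of $g_i$.

Now let $|\theta|=1$. Every entry $x$ with positive weight satisfies $\langle\theta,g_i(x)\rangle\ge h_i(\theta)-3\xi$. The same inequality holds for $k_i(\theta)$ if $i=0$, by linearity. It also holds if $\Delta_i(\theta)\ge\zeta$, since then only one entry has positive weight. For the at most $T$ remaining indices, the diameter bound gives $\langle\theta,g_i(k_i(\theta))\rangle\ge h_i(\theta)-\lambda$.

Put $\Gamma(\theta)=\sum_{i=0}^mg_i(k_i(\theta))-z$. Since $\sum_ih_i(\theta)\ge\langle\theta,z\rangle+\sigma$, we get
$$\langle\theta,\Gamma(\theta)\rangle\ge\sigma-T\lambda-3(m+1)\xi>0\qquad\text{for }|\theta|=1.$$
If $\Gamma$ had no zero in the unit ball, Brouwer's theorem would give a fixed point of $-\Gamma/|\Gamma|$. That point would violate the last inequality. Hence $\Gamma$ has a zero. ∎

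### 5.4 Linear Attention: Every Correct Network Amplifies

A deep network chooses its later measurements of the context from the results of earlier ones. The next lemma handles all layers at once, by finding a transcript that lies at the center of the set defined by its own measurements.

**Lemma 5.5.** *Assume the following.*

- *$1\le T\le\sqrt n/4$. The sets $B,U\subset\mathbb B$ are nonempty and compact, and $B$ is convex.*
- *$\Psi_1,\dots,\Psi_n:\mathbb B\to\mathbb R^R$ are continuous.*
- *$\Pi:\mathbb R^T\to\mathbb R^{T\times R}$ is bounded and continuous, and row $t$ of $\Pi(y)$ depends only on $y_1,\dots,y_{t-1}$.*
- *Let $y(K)$ be the solution of $y=\Pi(y)\sum_j\Psi_j(k_j)$. Then $y(K)\ne y(K')$ whenever $K\in B^n$ and $K'$ has one entry in $U$ and all others in $B$.*

*Then there are a position $j$ and a function $f(k)$, polynomial of degree at most two in $\Psi_j(k)$, such that*
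$$0\le f\le1\ \text{ on }B,\qquad f\ge\Big(\frac n{6T}\Big)^2\ \text{ on }U.$$

*Proof.* **Step 1: room for a perturbation.** For $e\in\mathbb R^T$, forward substitution gives a unique solution $y(K,e)$ of
$$y=e+\Pi(y)\sum_j\Psi_j(k_j).$$
This solution is continuous in $(K,e)$. By compactness there is a closed ball $C_0$ of positive radius about $0$ such that
$$y(K,e)\ne y(K',e')\quad\text{for all }e,e'\in C_0\text{ and all }K,K'\text{ as above}.\tag3$$
The radius of $C_0$ will not enter the bound.

**Step 2: a fixed point.** Fix $k^\circ\in B$. For $y\in\mathbb R^T$, $t\in[0,1]^n$ and $k\in B$, define
$$g_j^{y,t}(k)=\Pi(y)\Psi_j\big(k^\circ+t_j(k-k^\circ)\big),$$
$$C_j(y,t)=\operatorname{conv}g_j^{y,t}(B),\qquad C(y,t)=C_0+\sum_{j=1}^nC_j(y,t).$$
The parameter $t_j$ lets us shrink a position that contributes too much. The sets $C(y,t)$ are convex bodies and vary continuously with $(y,t)$. Since $\Pi$ is bounded, they all lie in one closed ball $Y$.

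Let $c(y,t)$ be the center of the John ellipsoid of $C(y,t)$. Let $\lambda_j(y,t)$ be the diameter of $C_j(y,t)$ in the norm of that ellipsoid. These functions are continuous. Put $\lambda=3T/n$, and let $\operatorname{clip}$ be the projection onto $[0,1]$. By Brouwer's theorem, the map
$$(y,t)\mapsto\Big(c(y,t),\ \big(\operatorname{clip}(t_j+\lambda-\lambda_j(y,t))\big)_{j=1}^n\Big)$$
has a fixed point $(y,t)\in Y\times[0,1]^n$. Fix it, and drop it from the notation.

The case $t_j=0$ is impossible, because then $\lambda_j=0$ and $\operatorname{clip}(\lambda)>0$. If $0<t_j<1$, then $\lambda_j=\lambda$. If $t_j=1$, then $\lambda_j\le\lambda$. Lemma 5.3 gives $\sum_j\lambda_j\le2T<n\lambda$. Hence all of $C_1,\dots,C_n$ have diameter at most $\lambda$, and some position $j$ has $t_j=1$. Fix this $j$.

From now on, distances in $\mathbb R^T$ are measured in the norm $\|\cdot\|$ of the John ellipsoid. Thus $C$ contains the unit ball about $y$. Note that $(T+1)\lambda\le6T^2/n\le3/8$.

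**Step 3: background keys produce $y$.** Since $T\lambda<1$, Lemma 5.4 applies with $z=y$. The shrunken keys lie in $B$ by convexity. So $y=y(K,e)$ for some $K\in B^n$ and $e\in C_0$.

**Step 4: every outlier is far away.** Let $a=\Pi(y)\Psi_j(k^\circ)$ and $C'=C_0+\sum_{i\ne j,\,i\ge1}C_i$. The set $C_j$ lies within distance $\lambda$ of $a$. Subtracting support functions shows that $C'$ contains the ball of radius $1-\lambda$ about $y-a$.

Suppose that some $k^*\in U$ has $\|\Pi(y)\Psi_j(k^*)-a\|\le1/2$. Then $C'$ contains the ball of radius $1/2-\lambda>T\lambda$ about $z=y-\Pi(y)\Psi_j(k^*)$. Apply Lemma 5.4 to the positions $i\ne j$, and place $k^*$ at position $j$. This gives $K'$ and $e'\in C_0$ with $y(K',e')=y$, which contradicts (3) and Step 3.

Finally, set
$$f(k)=\lambda^{-2}\|\Pi(y)\Psi_j(k)-a\|^2.$$
Since $t_j=1$, we have $f\le1$ on all of $B$. By Step 4, $f\ge(2\lambda)^{-2}=(n/6T)^2$ on $U$. ∎

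## 6 Main Results

**Theorem 6.1** (Main result). *Assume the following.*

- *A linear cross-attention network with feature dimension $r$ and total width $1\le T\le\sqrt n/4$ is correct for some $\gamma\in(1,14]$.*
- *$D$ is an integer with $\dfrac{\log n}{10}\le D\le\min\Big\{\dfrac1\alpha\log\dfrac n{18T},\ \dfrac{d-1}{10^5}\Big\}$.*

*Then, with $\kappa=(d-1)/D$,*
$$rT+1\ \ge\ \frac1{8\sqrt n}\Big(\frac{\kappa}{800\log\kappa}\Big)^D.$$

*Proof.* Use the tokens of Definition 4.1. By (2), $|\iota(u)|^2\le(12+\sqrt\kappa)D\le\kappa D<d$, so they lie in $\mathbb B$.

Let $\Psi_j(k)\in\mathbb R^{rT}$ list the entries of all the matrices $\psi_{\ell,h,j}(k)\nu_{\ell,h,j}(k)^\top$. These maps do not depend on the query. Let $V$ be the span, over all $j$, of the polynomials of degree at most two in $\Psi_j(\iota(v))$. Then $\dim V\le n(rT+1)^2$.

Fix $u\in\mathbb S$ and the query $q=\iota(u)$. Let $B$ be its set of background keys and $U$ its set of outliers. Both are nonempty and compact, and $B$ is convex.

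List the head outputs, layer by layer, as $y\in\mathbb R^T$. Consider all inputs in $\mathcal D_0\cup\mathcal D_1$ with query $q$. By induction on $\ell$, the outputs of the layers before $\ell$ range over a compact set, and $\varphi_{\ell,h}(z_{\ell-1})$ is a continuous function of them. Tietze's theorem extends this function to a bounded continuous function on the whole space. On these inputs we therefore have
$$y=\Pi(y)\sum_j\Psi_j(k_j),$$
with $\Pi$ as in Lemma 5.5. Correctness gives the last hypothesis of that lemma.

Lemma 5.5 and (2) now yield $f\in V$ with $0\le f(v)\le1$ when $|\langle u,v\rangle|\le\rho$. When $\langle u,v\rangle=\gamma\rho$, they yield
$$f(v)\ge\Big(\frac n{6T}\Big)^2\ge9e^{2\alpha D}\ge9Q_{2D}(\gamma),$$
where the second step uses the upper bound on $D$. Since $u$ was arbitrary, Lemma 4.3 gives $n(rT+1)^2\ge\eta^{-2D}/64$. ∎

**Corollary 6.2.** *Let $n\to\infty$, $d/\log n\to\infty$ and $1\le T\le\sqrt n/4$. Let $r^*$ be the least feature dimension of a correct network of total width $T$.*

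- **Part 1.** *For $\gamma=14$, we have $\log r^*=(1+o(1))\,\alpha^{-1}\log(n/T)\log(d/\log n)$.*
- **Part 2.** *For $\gamma=1+(\log n/d)^2$, we have $r^*\ge2^{\Omega(d)}$.*
- **Part 3.** *If $T\le n^{0.49}$, Part 1 remains true when the features and values at position $j$ may depend continuously on the last $w=n^{o(1)}$ keys up to position $j$.*

*Proof.* **Proof of Part 1.** Here $\alpha=3.33\ldots$. Take $D=\lfloor\alpha^{-1}\log(n/(18T))\rfloor$. Then $0.15\log n-O(1)\le D\le\log n$, so Theorem 6.1 applies for large $n$, with $\kappa=\Theta(d/\log n)\to\infty$. It gives
$$\log r^*\ge D\big(\log\kappa-\log\log\kappa-O(1)\big)-O(\log n)=(1-o(1))D\log(d/\log n).$$
In Lemma 5.2 we have $D'=D+O(1)$. Hence
$$\log r^*\le D'\log\big(e(1+d/D')\big)=(1+o(1))D\log(d/\log n).$$

**Proof of Part 2.** Since $\cosh x\ge1+x^2/2$, we have $\alpha\le\sqrt2\,(\log n)/d$. So $D=\lfloor(d-1)/10^5\rfloor$ is admissible for large $n$. Theorem 6.1 gives $r^*T+1\ge10^D/(8\sqrt n)$, and $\log n=o(d)$.

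**Proof of Part 3.** The key $(\sqrt{1.2\log n},0,\dots,0)$ is background for every query $\iota(u)$. Place it at every position that is not a multiple of $w$. This leaves $n'=\lfloor n/w\rfloor$ free positions, and each window contains at most one of them.

The summed features are then a sum of continuous, query-independent functions of the individual free keys. Repeat the proof of Theorem 6.1, applying Lemma 5.5 to these $n'$ positions and taking $D=\lfloor\alpha^{-1}\log(n'/(18T))\rfloor$. For large $n$ we have $T\le\sqrt{n'}/4$ and $D\ge(\log n)/10$. Since $\log(n'/T)=(1-o(1))\log(n/T)$, the lower bound is unchanged. Lemma 5.2 still gives the upper bound. ∎

Part 1 and Lemma 5.1 prove Theorem 1.1.

## 7 Conclusion

On the outlier task of [DSYZ23], continuous linear cross-attention of total width at most $\sqrt n/4$ needs far more features than it takes to store the context. Every correct network must amplify the outlier by a factor of order $n/T$. Chebyshev polynomials do this with the optimal number of features, to leading order in the exponent.

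Three questions remain open.

1. Does the formula extend to $\sqrt n/4<T\le n^{1-\varepsilon}$?
2. Does a superpolynomial bound hold when both the encoder and the query path are deep? Each of our two theorems frees only one side.
3. Does such a bound hold for random feature maps that may fail on each input with small probability? Our bounds require correctness on every input.

## Appendix

**Roadmap.** Appendix A proves Theorem 1.2. Appendix B examines the assumptions of Theorem 6.1.

## A Arbitrary Encoders

**Theorem A.1.** *Assume the following.*

- *$\gamma=14$, $d\le n$ and $\kappa_0=d/\log n\to\infty$.*
- *$\Phi:\mathbb B\to\mathbb R^R$ and $\Psi:\mathbb B^n\to\mathbb R^R$ are Borel maps.*
- *$\langle\Phi(q),\Psi(K)\rangle$ is negative on $\mathcal D_0$ and positive on $\mathcal D_1$.*

*Then $\log R\ge(0.1-o(1))\log n\cdot\log\kappa_0/\log\log\kappa_0$.*

*Proof.* Use Definition 4.1 with $D=\lfloor\log n/(10\log\log\kappa_0)\rfloor$, and let $n$ be large. Then $D\to\infty$, $\kappa=\kappa_0^{1+o(1)}$ and $n=\kappa^{o(D)}$. By (2), the tokens lie in $\mathbb B$.

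Let $q=\iota(u)$ and $k_j=\iota(v_j)$. Under the law $\mathbb P_0$, the vectors $u,v_1,\dots,v_n$ are independent and uniform. Under $\mathbb P_1$, one uniformly chosen $v_j$ is instead drawn uniformly subject to $\langle u,v_j\rangle=\gamma\rho$. Under $\mathbb P_b$, the input lies in $\mathcal D_b$ except with probability at most $n\delta$.

**Step 1: normalization.** Let $x=\Phi(q)/|\Phi(q)|+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector. Choose $\sigma>0$ small. Then, under each law, with probability at most $\delta$ the input is in $\mathcal D_0\cup\mathcal D_1$ and $\langle x,\Psi(K)\rangle$ lacks the correct sign.

Consider the continuous function $J(M)=\mathbb E\log|Mx|$ on matrices of determinant $1$. Let $w$ be a top right singular vector of $M$. Then $|Mx|\ge\|M\|\,|\langle w,x\rangle|$, and $|\langle w,x\rangle|$ stochastically dominates $\sigma|\xi_1|$. So $J(M)\ge\log\|M\|+\log\sigma-O(1)$, and $J$ has a minimizer $M$.

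Put $a=Mx/|Mx|$. Differentiating along $e^{tH}M$ with $\operatorname{tr}H=0$ gives $\mathbb E\,aa^\top=I_R/R$. Let $b$ be the unit vector in the direction of $M^{-\top}\Psi(K)$, or a fixed unit vector if $\Psi(K)=0$.

Set $F=\langle a,b\rangle$, so that $|F|\le1$. Under $\mathbb P_0$ the vectors $a$ and $b$ are independent. Under $\mathbb P_1$ we have $F>0$ except with probability at most $(n+1)\delta$. Therefore
$$\mathbb E_0|F|\ge\mathbb E_0F^2=1/R,\qquad\mathbb E_1F\ge-2n\delta.\tag4$$

**Step 2: the low-degree part of $\mathbb P_1$.** Define
$$g(\tau)=\sum_{m=0}^{2D}\dim H_m\cdot P_m(\gamma\rho)P_m(\tau),\qquad G=\frac1n\sum_{j=1}^ng(\langle u,v_j\rangle).$$
By Fact 3.2, $g(\langle u,v\rangle)$ is the kernel of the part of $A_{\gamma\rho}$ of degree at most $2D$. The remaining part $A'$ has norm at most $\eta^D$ by Lemma 4.2.

The vector-valued functions $\bar a=\mathbb E_0[a\mid u]$ and $\bar b_j=\mathbb E_0[b\mid v_j]$ have length at most $1$. Applying $A'$ coordinatewise, we get
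$$|\mathbb E_1F-\mathbb E_0[FG]|=\Big|\frac1n\sum_j\langle\bar a,A'\bar b_j\rangle_{L^2(\mu;\mathbb R^R)}\Big|\le\eta^D.\tag5$$

**Step 3: $G$ is almost always positive.** We have $\mathbb E_0g=1$ and $\mathbb E_0g^2=\sum_{m\le2D}\dim H_m\cdot P_m(\gamma\rho)^2$. By Lemma 4.2, both $\mathbb E_0g^2$ and $\max_{|\tau|\le\rho}|g(\tau)|$ are at most
$$\sum_{m=0}^{2D}\frac{(2p\eta)^m}{m!}\le(800e\log\kappa)^{2D}\le n^{1/4},$$
where the first step uses $\sum_{m\le N}X^m/m!\le(eX/N)^N$ for $X\ge N$, and the second uses the choice of $D$.

The truncated variables $g(\langle u,v_j\rangle)\mathbf 1\{|\langle u,v_j\rangle|\le\rho\}$ are independent under $\mathbb P_0$. Their mean is at least $1-n^{1/8}\sqrt\delta\ge3/4$. By Hoeffding's inequality, their average is below $1/2$ with probability at most $e^{-\sqrt n/32}\le\delta$.

Consequently, $F<0$ and $G\ge1/2$ outside an event of $\mathbb P_0$-probability at most $2n\delta$. On that event, use Cauchy–Schwarz and $\mathbb E_0G^2\le n^{1/4}$. With (4), this gives
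$$\mathbb E_0[FG]\le-\frac1{2R}+n\delta+n^{1/8}\sqrt{2n\delta}.$$
Combining this with (4) and (5), we conclude that
$$\frac1{2R}\le\eta^D+3n\delta+n^{1/8}\sqrt{2n\delta}\le\kappa^{-(1-o(1))D}.\qquad∎$$

## B Role of the Assumptions

Some bound on the width is necessary: with $T=n$ and $r=d$, one head can output every logit. The keys must also be embedded without seeing the query. Otherwise the single sum $\sum_j\max\{0,s(q,k_j)-1\}$ decides the label.

The maps between layers must be continuous as well. The following construction is an additive version of the algorithm in [KNU24].

**Lemma B.1.** *If the maps $\varphi_{\ell,h}$ and $G_\ell$ may be discontinuous, then there is a correct network with continuous key features, $r\le2nd$ and $T\le\log_2(nd)+2$.*

*Proof.* Let $N$ be the least power of two above $nd$, and let $\epsilon>0$ be small. For $c\in\{0,\dots,N-1\}$, let $I_c$ be the set of reals within $\epsilon/(4N)$ of the grid $\epsilon(\mathbb Z+c/N)$.

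Choose continuous functions $\chi_c:\mathbb R\to[0,1]$ with disjoint supports and $\chi_c=1$ on $I_c$. Choose continuous functions $\omega_c$ with $\omega_c(x)=\lfloor x/\epsilon-c/N\rfloor$ outside $I_c$. For a large integer $M$, define the additive statistics
$$m_c=\sum_{j=1}^n\sum_{i=1}^d\chi_c(k_{j,i}),\qquad W_c=\sum_{j=1}^n\sum_{i=1}^dM^{(j-1)d+i}\,\omega_c(k_{j,i}).$$

We have $\sum_cm_c\le nd<N$. Maintain a block of indices whose total $m_c$ is smaller than its size. Each layer reads the total over one half of the block, and keeps a half with the same property. After $\log_2N$ layers we have an index $c$ with $m_c<1$.

For this $c$, no key coordinate lies in $I_c$. One more layer reads $W_c$. Its integer digits determine every key coordinate to within $\epsilon$, and hence every logit to within $\epsilon d$. For small $\epsilon$, this determines the label. Each layer uses one scalar head with $N$ features. ∎
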